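\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\def\te#1{\mathrm{e}^{#1}}
\def\td{\,\mathrm{d}}
\def\ti{\mathrm{i}}
\def\Re{\operatorname{Re}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}\def\cL{\mathcal{L}}\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}

\begin{document}
\title{A L\'evy input fluid queue with a prescribed stability region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fluid queue that is inspected at the epochs of a Poisson process of rate $q$. At each inspection one of two spectrally positive L\'evy inputs is selected, on the basis of the current workload and the input in use. This is a special case of a model for which Palmowski, Vlasiou and Zwart gave sufficient stability conditions and tail asymptotics. Fix any two such inputs with non-monotone paths and finite, non-zero means of opposite signs. We prove that two sets of rates are the stability region and the transience region of some deterministic switching rule if and only if they are disjoint $F_\sigma$ sets. For instance, a two-speed M/M/1 queue can be stable exactly when $q$ is rational. If the inputs also have moments of all orders, a positive function of $q$ is the power-law index of the steady-state workload under some switching rule if and only if it is of Baire class one. Our rules never alter the workload. They use infinitely many thresholds, finitely many in each bounded interval.
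\end{abstract}

\section{Introduction}

This paper concerns a queue whose input is chosen by a controller who sees the system only at Poisson instants. Specific rules of this kind have been analysed by Bekker et al.~\cite{BBR}, by N\'u\~nez-Queija et al.~\cite{NPR} and, without reflection, by Beelders et al.~\cite{BRP}. Palmowski, Vlasiou and Zwart~\cite{PVZ} introduced a general framework. Between inspections, which occur at rate $q$, the workload follows one of two spectrally positive L\'evy processes $X_0,X_1$, reflected at zero. At an inspection both the workload and the input may be changed.

The stability theorem \cite[Th.~4.1]{PVZ} assumes that input $0$ is selected whenever the workload $u$ is high, and that the corrected workload is then stochastically bounded by $Au+B$. Apart from moment assumptions, it requires either $E\log A<0$, or $A=1$ and $EB+EX_0(1)/q<0$. The rates satisfying either condition form an interval, and the authors point out that these conditions are not optimal. They also treat exponential tail asymptotics for light-tailed input, assuming an exponential moment of the corrected steady-state workload. One may ask what an exact stability criterion, or a general tail result, could look like.

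We answer by describing all the possibilities. Fix any two inputs with non-monotone paths and $EX_0(1)<0<EX_1(1)<\infty$. We use only \emph{switching rules}. Such a rule leaves the workload untouched and splits the half-line into intervals, finitely many in each bounded set. On each interval the controller selects input $0$, selects input $1$, or keeps the current input. The rule does not depend on $q$.

Theorem~\ref{th:stab} shows that the stable and transient rates of a switching rule can be any two disjoint $F_\sigma$ sets (countable unions of closed sets), and nothing else. The full model of \cite{PVZ} allows no more: the rates at which it has a stationary law always form an $F_\sigma$ set (Proposition~\ref{pr:general}). Thus an exact criterion for that model must be able to produce every $F_\sigma$ set, even for one fixed pair of inputs. Theorem~\ref{th:tail} is the counterpart for tails. If the inputs have all moments, one can achieve $P(U>x)=x^{-\alpha(q)+o(1)}$ for every $q$, where $U$ is the steady-state workload and $\alpha>0$, exactly when $\alpha$ is a pointwise limit of continuous functions.

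Non-monotone stability is known in other settings. Dumas~\cite{Dumas} found it in a multiclass queuing network. For randomly switched linear differential equations, Lawley et al.~\cite{LMR} obtained $k$ separate windows of unstable switching rates in dimension $2k$. Cappelletti et al.~\cite{CHX} constructed switched reaction networks with arbitrarily many transitions between ergodicity and transience. These constructions give a prescribed finite number of transitions. Here the workload is one-dimensional, the two inputs are given in advance, and the whole region is prescribed exactly. We know of no earlier characterisation of this kind for a queue.

The mechanism is a ratchet effect: a periodic modulation of a rule with zero drift creates a drift, whose sign may change with $q$. Such reversals are familiar in physics; see Reimann~\cite{Rei}. Our main observation is that the leading-order drifts, as functions of $q$, form a dense linear space for every pair of inputs as above. The remaining tools are classical: perturbed test functions \cite{BP}, the approximation of randomised controls by rapidly alternating ones \cite{Warga}, and drift criteria \cite{MT,Lam}. The Lyapunov function of Section~\ref{s:tail} is adapted from Lo and Wade~\cite{LW}.

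Section~\ref{s:model} defines the model, and Section~\ref{s:prelim} collects preliminary facts. Section~\ref{s:stab} characterises the stability regions. Section~\ref{s:ex} gives three examples, including an M/D/1 queue that becomes unstable when the server is made faster. Section~\ref{s:tail} treats the tail of the workload.

\section{Model description}\label{s:model}

Let $X_0,X_1$ be spectrally positive L\'evy processes, neither with monotone paths, and let $Y_i$ be the reflection of $X_i$ at zero. Inspections occur at the epochs $S_1<S_2<\cdots$ of an independent Poisson process of rate $q$. Put $S_0=0$ and call $[S_n,S_{n+1})$ \emph{cycle $n$}. During a cycle the environment $J_E\in\{0,1\}$ is constant and the workload $V$ evolves as $Y_{J_E}$.

In \cite{PVZ} the state is $W=(V,J_S,J_I,J_E)$, where the indicators $J_S$ and $J_I$ record whether the workload has reached an upper or a lower threshold in the current cycle. At time $S_n$ the pair $(V,J_E)$ is replaced by $F_n(W_n)$. Here $W_n=W(S_n-)$, and the $F_n$ are independent copies of a random function $F=(F^{(1)},F^{(2)})$ whose law does not depend on $q$. We write $U_n=V(S_n-)$.

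A \emph{switching rule} is given by disjoint non-empty sets $H_0,H_1\subset[0,\infty)$, each a locally finite union of intervals of the form $[c,c')$. For $\bar j=(j_1,j_2,j_3)$ it sets
\[
F^{(1)}(u,\bar j)=u,\qquad
F^{(2)}(u,\bar j)=\begin{cases}0,&u\in H_0,\\ 1,&u\in H_1,\\ j_3,&\text{otherwise.}\end{cases}
\]
Thus input $i$ is abandoned at level $u$ with probability $a_i(u)$, where $a_0=\mathbf 1_{H_1}$ and $a_1=\mathbf 1_{H_0}$. For any pair of functions $a=(a_0,a_1)$ put
\[
M^af(x,i)=f(x,i)+a_i(x)\bigl(f(x,1-i)-f(x,i)\bigr).
\]
Let $e_q$ be an independent exponential time of rate $q$. Under a switching rule, $Z_n=(V(S_n),J_E(S_n))$ is a Markov chain. Its transition operator, and the analogue without reflection, are
\[
\cP f(x,i)=E_x\bigl[M^af(Y_i(e_q),i)\bigr],\qquad
\tilde\cP^a f(x,i)=E\bigl[M^af(x+X_i(e_q),i)\bigr].
\]

The queue is \emph{stable} at rate $q$ if $W_n$ converges in total variation to the same stationary law from every initial state. The limit $U$ of $U_n$ is then the steady-state workload, by PASTA. The queue is \emph{transient} if $U_n\to\infty$ a.s.\ from every initial state.

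We assume throughout that the means $m_i=EX_i(1)$ satisfy
\begin{equation}\label{eq:means}
m_0<0<m_1<\infty .
\end{equation}
Put $d=m_1-m_0$, $p_0=m_1/d$ and $p_1=-m_0/d$, so that $p_0+p_1=1$ and $p_0m_0+p_1m_1=0$. The supremum norm is denoted by $\|\cdot\|$.

\section{Preliminaries}\label{s:prelim}

\subsection{L\'evy processes at an exponential time}

Write $E\te{\ti kX_i(t)}=\te{-t\Psi_i(k)}$, so that $\Re\Psi_i\geqslant0$, and let $\underline X_i$ be the running infimum of $X_i$. By the Wiener--Hopf factorisation \cite[Ch.~VI, VII]{Ber}, $-\underline X_i(e_q)$ is exponential with a parameter $\Phi_i(q)\in(0,\infty)$ and is independent of $X_i(e_q)-\underline X_i(e_q)$. We use the following facts.
\begin{itemize}
\item[(F1)] $X_i(e_q)$ has a density $g_{q,i}$. Its Fourier transform is $q/(q+\Psi_i)$. Hence $\Psi_i(k)\neq0$ for $k\ne0$, and $|\Psi_i(k)|\to\infty$ as $|k|\to\infty$.
\item[(F2)] If $Y_i(0)=x$, then $Y_i(e_q)-x-X_i(e_q)=(-\underline X_i(e_q)-x)^+$. Both the mean of this variable and the probability that it is positive are $O(\te{-\Phi_i(q)x})$.
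\item[(F3)] From any starting level, $Y_i$ visits any given level before $e_q$ with positive probability. Indeed, it can exceed that level and then descend through it without jumping. By right-continuity, $Y_i(e_q)$ falls in any open subinterval of $(0,\infty)$ with positive probability.
\item[(F4)] For any $F$ and $n$, the law of the first $n$ cycles is continuous in $q$ in total variation, because only the timers depend on $q$. Likewise, $q\mapsto g_{q,i}$ is continuous in $L^1$.
\end{itemize}
The change of the workload during a cycle is dominated by
\[
\zeta_q=1+2\sum_{i=0,1}\sup_{t\leqslant e_q}|X_i(t)| .
\]
This variable has a finite moment of any order $\gamma\geqslant1$ for which $X_0(1)$ and $X_1(1)$ do; apply \cite[Th.~25.18]{Sato} on unit time intervals. For $y\geqslant1$ set
\[
r_q(y)=E\bigl[\zeta_q\min(1,\zeta_q/y)\bigr].
\]
Then $r_q(y)\geqslant1/y$ and $r_q(y)\downarrow0$ as $y\to\infty$. Both $r_q(y)$ and $P(\zeta_q>y)$ are non-increasing in $q$.

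\subsection{Regeneration}

Fix a switching rule. Call a cycle a \emph{renewal cycle} if $(V,J_E)$ visits $o=(0,0)$ during it. If cycle $n$ is a renewal cycle, then $Z_{n+1}$ has law $\cP(o,\cdot)$, independently of the history before the visit. The indices of the renewal cycles therefore form a delayed renewal process, possibly terminating. Its gaps have the law under $P_o$ of
\[
\nu=\min\{n\geqslant1:\text{cycle $n$ is a renewal cycle}\}.
\]
By (F3), $P_o(\nu=1)>0$. Moreover, for each $b$ there is $c>0$ such that
\begin{equation}\label{eq:access}
P_{(x,i)}(\text{cycle $0$ or cycle $1$ is a renewal cycle})\geqslant c,\qquad x\leqslant b,\ i=0,1 .
\end{equation}
For $i=0$ it suffices to hit zero. For $i=1$ it suffices to hit zero, be inspected in $H_0$, and hit zero again. By (F4), $c$ can be chosen uniformly for $q$ in a compact set.

\begin{lem}\label{le:class}
The queue is stable if and only if $E_o\nu<\infty$, and transient if and only if $P_o(\nu=\infty)>0$. If it is not transient, it empties infinitely often a.s.\ from every initial state. If $E_o\nu=\infty$, then for every initial law and every $b$,
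\begin{equation}\label{eq:null}
\frac1n\sum_{k=1}^nP(U_k\leqslant b)\to0 .
\end{equation}
\end{lem}

\begin{proof}
If $P_o(\nu=\infty)>0$, there are a.s.\ finitely many renewal cycles. Then \eqref{eq:access} and the conditional Borel--Cantelli lemma give $U_n\to\infty$.

If $P_o(\nu<\infty)=1$, there are infinitely many renewal cycles $P_o$-a.s. By (F3), every state $(x,i)$ is visited from $o$ with positive probability, after an inspection in $H_1$ if $i=1$. By the strong Markov property there are then infinitely many renewal cycles from every initial state. In particular $\liminf U_n<\infty$ a.s.

An aperiodic regenerative sequence with an a.s.\ finite delay and a finite mean period converges in total variation to the law given by the cycle formula \cite[Sect.~VI.1]{Asm}. If $E_o\nu<\infty$, this applies to $Z_n$. It carries over to $W_{n+1}$, which is obtained from $Z_n$ by a fixed kernel.

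If $E_o\nu=\infty$, the expected number of renewal cycles among the first $n$ is $o(n)$. With \eqref{eq:access} this gives \eqref{eq:null}, which excludes a stationary law.
\end{proof}

\subsection{Drift criteria}

We need versions of the usual criteria \cite{MT} that allow a vanishing drift and use only first moments.

\begin{lem}\label{le:drift}
Let $h(x,i)=x+\chi(x,i)$ with $\chi$ bounded and measurable, and let $D=\cP h-h$.
\begin{itemize}
\item[(a)] If $D\leqslant0$ for all large $x$, the queue is not transient.
\item[(b)] If $D\geqslant0$ for all large $x$, the queue is not stable.
\end{itemize}
Let further $y_n\uparrow\infty$ and $\varepsilon_n>0$ satisfy $\sum_n r_q(y_n)/\varepsilon_n<\infty$.
\begin{itemize}
\item[(c)] If $D\leqslant-\varepsilon_n$ for $x\in[y_n,y_{n+1})$ and all large $n$, the queue is stable.
\item[(d)] If $D\geqslant\varepsilon_n$ for $x\in[y_n,y_{n+1})$ and all large $n$, the queue is transient.
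\end{itemize}
\end{lem}

\begin{proof}
The increments of $h(Z_n)$ are dominated by $c\zeta_q$, where $c=1+2\|\chi\|$.

(a) While the chain stays above a fixed high level, $h(Z_n)+\|\chi\|$ is a nonnegative supermartingale. It therefore cannot tend to infinity.

(b) Suppose that $Z_n$ has a stationary law $\pi$. Choose $b$ with $\pi(x\leqslant b)>0$ and $D\geqslant0$ for $x>b$, and put $f=(h-b-\|\chi\|)^+$. For $x>b$, Jensen's inequality gives $\cP f\geqslant f$. For $x\leqslant b$, (F3) gives $\cP f>0=f$. Hence $\pi(\cP f-f)>0$. On the other hand, the increments of $\min(f,N)$ have mean zero under $\pi$. Dominated convergence as $N\to\infty$ yields $\pi(\cP f-f)=0$, a contradiction.

(c) Let $G_n(s)=\int_{-\infty}^s\min(1,2t^+/y_n)\td t$. Then
\[
G_n(s+u)\leqslant G_n(s)+uG_n'(s)+|u|\min(1,2|u|/y_n).
\]
Choose $n_0$ with $2c^2\sum_{n\geqslant n_0}r_q(y_n)/\varepsilon_n\leqslant1/2$, and put $G=\sum_{n\geqslant n_0}G_n/\varepsilon_n$. Since $\sum1/(y_n\varepsilon_n)<\infty$, both $G$ and $G'$ are locally bounded. The function $f=G(h)\geqslant0$ satisfies $\cP f-f\leqslant G'(h)D+1/2$. For large $n$ we have $G'(h)\geqslant1/\varepsilon_n$ on $[y_n,y_{n+1})$. Thus $\cP f-f\leqslant-1/2+C\mathbf 1(x\leqslant b)$ for some $C$ and $b$. Summing along the chain shows that \eqref{eq:null} fails, so the queue is stable.

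(d) Let $G(s)=1/\max(s,1)$. For $s\geqslant2$ and real $u$,
\[
G(s+u)-G(s)\leqslant s^{-2}\bigl(-u+2|u|\min(1,|u|/s)\bigr)+\mathbf 1(u<-s/2).
\]
Downward increments have exponential tails, and $1/y_n\leqslant r_q(y_n)$. Hence $f=G(h)$ satisfies
\[
\cP f-f\leqslant h^{-2}\bigl(-\varepsilon_n+O(r_q(y_n))\bigr)\leqslant0
\]
on $[y_n,y_{n+1})$ for large $n$. By the maximal inequality, for large $b$ the chain started high enough never enters $\{x\leqslant b\}$ with positive probability. This is impossible if renewal cycles occur infinitely often, so the queue is transient.
\end{proof}

Since $r_q(y)\to0$, parts (c) and (d) apply whenever $D$ is eventually bounded away from zero with a fixed sign. Taking $\chi=0$ shows that two inputs with finite means of the same strict sign give a behaviour that does not depend on $q$. This is the reason for assuming \eqref{eq:means}.

\section{Stability of the embedded process}\label{s:stab}

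We first construct randomised rules with a prescribed small drift. We then place a sequence of them along the half-line and remove the randomisation.

\subsection{Perturbations of a rule with zero drift}

For $k\neq0$ define
\[
w(k)=\frac12\Bigl(\frac{p_0}{\Psi_1(k)}+\frac{p_1}{\Psi_0(k)}\Bigr).
\]
By (F1), $w$ is continuous, $\Re w\geqslant0$, and $w(k)\to0$ as $k\to\infty$. As $X_0$ is not deterministic, $\Re w(k)>0$ for some $k>0$. A \emph{response} is a function
\begin{equation}\label{eq:resp}
v(q)=-2d\sum_{k\in\Lambda}\Re\Bigl(\bar c_k\,\frac{qw(k)}{1+qw(k)}\Bigr),\qquad q>0,
\end{equation}
where $c_k\in\mathbb C$ and $\Lambda$ is a finite set of positive rationals, called its frequencies.

\begin{lem}\label{le:dense}
Let $I\subset(0,\infty)$ be a compact interval. The responses whose frequencies avoid a given finite set are dense in $C(I)$.
\end{lem}

\begin{proof}
These responses form a linear space. Let $\mu$ be a finite signed measure on $I$ that annihilates it. The function
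\[
G(z)=\int_I\frac{qz}{1+qz}\,\mu(\mathrm dq)
\]
is analytic on the connected open set $\mathbb C\setminus\{-1/q:q\in I\}$, which contains the closed right half-plane. We have $G(w(k))=0$ for all but finitely many positive rationals $k$, and so for all $k>0$. Since $w$ is continuous and not constant, $G$ has uncountably many zeros and vanishes identically. Its Taylor coefficients at $0$ give $\int q^n\mu(\mathrm dq)=0$ for all $n\geqslant1$. Hence $\mu=0$, and the Hahn--Banach theorem completes the proof.
\end{proof}

Fix responses $v_1,v_2,\dots$ with disjoint frequency sets $\Lambda_1,\Lambda_2,\dots$, and compact intervals $I_1\subset I_2\subset\cdots$ with union $(0,\infty)$. Below, $\eta=(\eta_1,\eta_2,\dots)$ is a nonnegative vector with finite support, and $|\eta|=(\sum_j\eta_j^3)^{1/3}$. A \emph{trigonometric polynomial} is a function on $\mathbb R\times\{0,1\}$ that is, for each $i$, a finite linear combination of functions $\te{\ti kx}$ with real $k$.

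\begin{lem}\label{le:expand}
There are real trigonometric polynomials $a^\eta$ and $\chi_q^\eta$, and constants $1\leqslant C_1\leqslant C_2\leqslant\cdots$, with the following properties. The coefficients are polynomial in $\eta$. Those of $\chi^\eta_q$ are continuous in $q$, and $a^\eta$ does not depend on $q$. For $\eta=0$,
\[
a^0=(p_1/2,\,p_0/2),\qquad \chi^0_q(x,i)=2m_i/q .
\]
If $q\in I_n$, and $\eta,\eta'$ are supported on $\{1,\dots,n\}$ and have norm at most $1$, then with $h^\eta_q=x+\chi^\eta_q$,
\begin{align}
\|a^\eta-a^{\eta'}\|+\|\chi_q^\eta-\chi_q^{\eta'}\|&\leqslant C_n|\eta-\eta'|,\label{eq:lip}\\
\Bigl\|q\bigl(\tilde\cP^{a^\eta}h_q^\eta-h_q^\eta\bigr)-\sum_j\eta_j^3v_j(q)\Bigr\|&\leqslant C_n|\eta|^4.\label{eq:frozen}
\end{align}
\end{lem}

\begin{proof}
Write $\Delta f=f(\cdot,1)-f(\cdot,0)$ and $\Pi f=p_0f(\cdot,0)+p_1f(\cdot,1)$, and let $\langle f\rangle$ be the constant Fourier coefficient of $\Pi f$. Let $\cL$ act in coordinate $i$ as the generator of $X_i$, so that $\cL x=m_i$ and $\cL\te{\ti kx}=-\Psi_i(k)\te{\ti kx}$. Put $\cA^af=\cL f+q(M^af-f)$. If $f$ is the sum of $x$ and a trigonometric polynomial, then
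\begin{equation}\label{eq:gen}
q(\tilde\cP^af-f)(x,i)=E\bigl[\cA^af(x+X_i(e_q),i)\bigr].
\end{equation}
This follows from $EX_i(e_q)=m_i/q$ and $E\te{\ti kX_i(e_q)}=q/(q+\Psi_i(k))$.

With the coefficients $c_k$ of the responses, set
\[
\sigma(x)=\sum_j\eta_j\sum_{k\in\Lambda_j}\cos kx,\qquad
\varphi(x)=\sum_j\eta_j^2\sum_{k\in\Lambda_j}\Re(c_k\te{\ti kx}),
\]
and define
\[
a_0^\eta=p_1(\tfrac12+\sigma)+\varphi,\qquad a_1^\eta=p_0(\tfrac12+\sigma)-\varphi .
\]
Then $\cA^{a^\eta}=\cA_0+\cB+\cC$, where
\[
\cA_0f=\cL f+\tfrac q2(\Pi f-f),\qquad \cB f=q\sigma(\Pi f-f),\qquad \cC f=q\varphi\,\Delta f .
\]
Note that $\langle\cB f\rangle=0$ for every trigonometric polynomial $f$.

At a frequency $k\ne0$, the operator $\cA_0$ is a $2\times2$ matrix with determinant $\Psi_0(k)\Psi_1(k)(1+qw(k))\neq0$. At frequency $0$ it multiplies the vectors with $\langle f\rangle=0$ by $-q/2$. There is therefore a linear map $\cG$ on trigonometric polynomials with $\cA_0\cG f=\langle f\rangle-f$. It preserves frequencies and real functions, and it is continuous in $q$. Define
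\begin{gather*}
\chi^{(0)}(x,i)=2m_i/q,\qquad \chi^{(1)}=\cG\cB\chi^{(0)},\\
\chi^{(2)}=\cG(\cB\chi^{(1)}+\cC\chi^{(0)}),\qquad \chi^{(3)}=\cG(\cB\chi^{(2)}+\cC\chi^{(1)}),
\end{gather*}
and let $\chi_q^\eta$ be the sum of these four functions. Each $\chi^{(j)}$ is homogeneous of degree $j$ in $\eta$, and \eqref{eq:lip} follows. We have $\cA_0(x+\chi^{(0)})=0$ and $\langle\cC\chi^{(0)}\rangle=2d\langle\varphi\rangle=0$. Consequently,
\begin{equation}\label{eq:resid}
\cA^{a^\eta}h_q^\eta=\langle\cC\chi^{(1)}\rangle+\cB\chi^{(3)}+\cC\chi^{(2)}+\cC\chi^{(3)},
\end{equation}
and the last three terms have degree at least $4$ in $\eta$.

It remains to compute the first term. We have $\cB\chi^{(0)}=-2m_i\sigma$. A term $\te{\ti kx}$ of $\sigma$ thus contributes $\xi_i\te{\ti kx}$ to $\chi^{(1)}$, where
\[
\Psi_0\xi_0=p_1\bigl(2d+\tfrac q2(\xi_1-\xi_0)\bigr),\qquad
\Psi_1\xi_1=-p_0\bigl(2d+\tfrac q2(\xi_1-\xi_0)\bigr).
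\]
Hence $\xi_1-\xi_0=-4d\,w(k)/(1+qw(k))$. Since the sets $\Lambda_j$ are disjoint,
\[
\langle\cC\chi^{(1)}\rangle=q\langle\varphi\,\Delta\chi^{(1)}\rangle=\sum_j\eta_j^3v_j(q).
\]
Now \eqref{eq:gen} and \eqref{eq:resid} give \eqref{eq:frozen}.
\end{proof}

\subsection{Assembling a deterministic rule}

Put $\kappa=\min(p_0,p_1)/4$. Take integers $0=y_1<y_2<\cdots$ with $y_{n+1}\geqslant2y_n$, and call $[y_n,y_{n+1})$ \emph{block $n$}. The sequence may end with $y_{n+1}=\infty$. Take also a continuous non-increasing function $\rho>0$ with
\begin{equation}\label{eq:small}
C_n\rho(y_n)\leqslant\kappa\qquad\text{for every block } n .
\end{equation}
Let $\mathbf e_n$ be the $n$th unit vector. The \emph{profile} $\eta(x)$ is the vector of norm $\rho(x)$ with direction $\mathbf e_1$ on block $1$ and, for $n\geqslant2$, with direction
\[
(2y_n-x)\mathbf e_{n-1}+(x-y_n)\mathbf e_n\ \text{ on }[y_n,2y_n],\qquad \mathbf e_n\ \text{ on }[2y_n,y_{n+1}).
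\]
For piecewise smooth $\rho$ we have, with an absolute constant $C$,
\begin{equation}\label{eq:slow}
|\eta'(x)|\leqslant|\rho'(x)|+C\rho(x)/x .
\end{equation}
Set $\bar a_i(x)=a_i^{\eta(x)}(x)$, $\chi_q(x,i)=\chi_q^{\eta(x)}(x,i)$ and $h_q=x+\chi_q$.

\begin{lem}\label{le:glue}
Each $\chi_q$ is bounded. To each profile one can assign a switching rule with the following property. For every $q$ there is $c_q$ such that $D_q=\cP h_q-h_q$ satisfies
\begin{multline}\label{eq:main}
\Bigl|qD_q(x,i)-\sum_j\eta_j(x)^3v_j(q)\Bigr|\leqslant C_n\rho(x)^4\\
+c_q\Bigl(C_{n+1}\sup_{|y-x|\leqslant b}|\eta(y)-\eta(x)|+P(\zeta_q>b)+\te{-x/c_q}\Bigr)
\end{multline}
whenever $x\geqslant c_q$ lies in block $n$, $q\in I_n$ and $0<b\leqslant x/2$. For each integer $l$, the rule on $[0,l)$ depends only on the profile on $[0,l]$.
\end{lem}

\begin{proof}
By \eqref{eq:lip} and \eqref{eq:small}, $\|\chi_q^{\eta(x)}\|\leqslant\|\chi_q^0\|+\kappa$ on every block $n$ with $q\in I_n$. On the finitely many other blocks, $\eta(x)$ stays in a bounded finite-dimensional set. Thus $K_q=\sup_x\|\chi_q^{\eta(x)}\|$ is finite. Similarly $\|\bar a-a^0\|\leqslant\kappa$, so $\bar a_i\geqslant\kappa$ and $\bar a_0+\bar a_1\leqslant1$.

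Cut $[l,l+1)$ into $N_l$ equal cells. In each cell $\Gamma$ place, from the left, an interval of $H_1$ of length $\int_\Gamma\bar a_0$ and an interval of $H_0$ of length $\int_\Gamma\bar a_1$. Let $a$ be the resulting switching probabilities. As $N_l\to\infty$, the integral of $(a_i-\bar a_i)f$ over $[l,l+1]$ tends to zero for each $f\in L^1[l,l+1]$, and uniformly on relatively compact sets of such $f$.

The functions $y\mapsto\Delta\chi_q(y)g_{q,i}(y-x)$, with $x\in\mathbb R$ and $q\in I_{l+1}$, form a relatively compact set. Indeed, they depend continuously on $(q,x)$ by (F4), and tend to zero uniformly in $q$ as $|x|\to\infty$. We may therefore let $N_l$ be the least integer exceeding $l$ for which
\begin{equation}\label{eq:chatter}
\Bigl|\int_l^{l+1}(a_i-\bar a_i)(y)\,\Delta\chi_q(y)\,g_{q,i}(y-x)\td y\Bigr|\leqslant\te{-l},
\qquad x\in\mathbb R,\ q\in I_{l+1},\ i=0,1 .
\end{equation}
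This defines the rule and proves the last assertion.

For $y<0$ put $\eta(y)=\eta(0)$ and $a(y)=\bar a(y)$. We compare $\cP h_q(x,i)$ with $\tilde\cP^{a^{\eta(x)}}h_q^{\eta(x)}(x,i)$ in three steps.

First, by (F2), replacing $\cP$ by $\tilde\cP^a$ costs $O(\te{-\Phi_i(q)x})$.

Second, replace $a$ by $\bar a$. The error is at most the sum over $l$ of the left-hand sides of \eqref{eq:chatter}. The terms with $l+1\leqslant x/2$ contribute at most $2K_qP(X_i(e_q)\leqslant-x/2)$. For large $x$ the other terms obey \eqref{eq:chatter}. Both parts are exponentially small in $x$.

Third, replace $\eta(y)$ by $\eta(x)$ in $M^{\bar a}h_q(y,i)$. The change is always at most $2K_q$. If $|y-x|\leqslant b$, then $\eta(y)$ is supported on $\{1,\dots,n+1\}$, and by \eqref{eq:lip} the change is at most $(3+2K_q)C_{n+1}|\eta(y)-\eta(x)|$.

Finally $h_q(x,i)=h_q^{\eta(x)}(x,i)$, so \eqref{eq:frozen} yields \eqref{eq:main}.
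\end{proof}

The next lemma tells us which sign the drift should have on each block.

\begin{lem}\label{le:sets}
Let $\cS,\cT\subset(0,\infty)$ be disjoint $F_\sigma$ sets. There are compact sets $A_n,B_n\subset(0,\infty)$ with $A_n\cap B_n=\emptyset$ such that:
\begin{itemize}
\item[(i)] each $q\in\cS$ lies in $A_n$ for all large $n$, and each $q\in\cT$ lies in $B_n$ for all large $n$;
\item[(ii)] each $q\notin\cS$ lies in infinitely many $B_n$, and each $q\notin\cT$ lies in infinitely many $A_n$.
\end{itemize}
\end{lem}

\begin{proof}
Take compact sets $\cS_m\uparrow\cS$ and $\cT_m\uparrow\cT$. For each $m$, cover $(0,\infty)\setminus\cS_m$ by countably many compact intervals $Q$, with open neighbourhoods $O\subset(0,\infty)\setminus\cS_m$ such that each point lies in finitely many of the $O$. List these pairs, for all $m$ together, as $(Q_l,O_l)_{l\geqslant1}$, padding with empty sets if necessary. A point of $\cS$ lies in finitely many $O_l$. A point outside $\cS$ lies in infinitely many $Q_l$. Construct $(Q_l',O_l')$ in the same way from $\cT$, and take
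\[
A_{2l}=\cS_l\setminus O_l,\quad B_{2l}=\cT_l\cup Q_l,\qquad
A_{2l-1}=\cS_l\cup Q'_l,\quad B_{2l-1}=\cT_l\setminus O_l' .\qedhere
\]
\end{proof}

\subsection{The possible stability regions}

\begin{theorem}\label{th:stab}
Let $X_0,X_1$ be spectrally positive L\'evy processes with non-monotone paths and $m_0<0<m_1<\infty$. For $\cS,\cT\subset(0,\infty)$ the following are equivalent:
\begin{enumerate}
\item there is a switching rule under which the queue is stable exactly for $q\in\cS$ and transient exactly for $q\in\cT$;
\item $\cS$ and $\cT$ are disjoint $F_\sigma$ sets.
\end{enumerate}
\end{theorem}

\begin{proof}
By (F4), the functions $E_o\nu=\sup_nE_o\min(\nu,n)$ and $P_o(\nu<\infty)=\sup_nP_o(\nu\leqslant n)$ are lower semicontinuous in $q$. Hence $\{E_o\nu<\infty\}$ and $\{P_o(\nu<\infty)<1\}$ are disjoint $F_\sigma$ sets. By Lemma~\ref{le:class}, the first statement implies the second.

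For the converse take $A_n,B_n$ from Lemma~\ref{le:sets}, and choose the intervals $I_n$ to contain $A_n\cup B_n$. By Lemma~\ref{le:dense} there are responses with disjoint frequency sets such that
\[
v_n\leqslant-3\ \text{ on }A_n,\qquad v_n\geqslant3\ \text{ on }B_n .
\]
They determine the constants $C_n$. Put $\delta_n=\kappa/C_{n+1}$. Given the $y_n$, let $\rho=\delta_1$ on block $1$. For $n\geqslant2$, let $\rho$ pass linearly from $\delta_{n-1}$ to $\delta_n$ on $[y_n,2y_n]$ and equal $\delta_n$ on the rest of block $n$. Then \eqref{eq:small} holds.

\emph{Choice of the blocks.} We choose the $y_n$ inductively, subject to $y_{n+1}\geqslant2y_n$ and two further requirements. The first is
\begin{equation}\label{eq:req1}
C_{n+1}y_n^{-1/2}+P(\zeta_{1/n}>y_n^{1/2})+r_{1/n}(y_n)\leqslant2^{-n}\delta_n^3,\qquad n\geqslant2,
\end{equation}
which holds once $y_n$ is large.

For the second, suppose that $y_1,\dots,y_n$ have been chosen, and consider the rule obtained with $y_{n+1}=\infty$. Its profile is eventually $\delta_n\mathbf e_n$. For $q\in I_n$, the estimate \eqref{eq:main} with $b=x/2$ gives
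\[
\limsup_{x\to\infty}|qD_q(x,i)-\delta_n^3v_n(q)|\leqslant\delta_n^3 .
\]
By Lemma~\ref{le:drift}(a),(b), this rule has $P_o(\nu<\infty)=1$ on $A_n$ and $E_o\nu=\infty$ on $B_n$.

Let $\tau_y=\min\{k\geqslant1:U_k\geqslant y\}$. By (F4), $P_o(\nu<\tau_y)$ and $E_o\min(\nu,\tau_y)$ are lower semicontinuous in $q$. As $y\to\infty$ they increase to $P_o(\nu<\infty)$ and $E_o\nu$. Since $A_n$ and $B_n$ are compact, all large $y$ satisfy
\begin{equation}\label{eq:req2}
P_o(\nu<\tau_y)>1-1/n\ \text{ on }A_n,\qquad E_o\min(\nu,\tau_y)>n\ \text{ on }B_n .
\end{equation}
We require this of $y=y_{n+1}$. Both quantities involve only decisions taken below level $y_{n+1}$. By the last assertion of Lemma~\ref{le:glue}, \eqref{eq:req2} therefore also holds for the final rule, built from the whole sequence $(y_n)$.

\emph{Behaviour of the final rule.} By \eqref{eq:req2} and Lemma~\ref{le:sets}(ii), we have $E_o\nu=\infty$ for $q\notin\cS$ and $P_o(\nu<\infty)=1$ for $q\notin\cT$. So the queue is not stable outside $\cS$ and not transient outside $\cT$.

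Now fix $q$, and let $x$ lie in block $n$ with $n$ large. By \eqref{eq:slow}, $|\eta'(y)|=O(1/y)$. Take $b=\sqrt x$ in \eqref{eq:main}. By \eqref{eq:small} and \eqref{eq:req1}, the right-hand side is at most
\[
\rho(x)^3+O(2^{-n}\delta_n^3)\leqslant2\rho(x)^3 .
\]
If $q\in\cS$, then $q\in A_{n-1}\cap A_n$, so $\sum_j\eta_j(x)^3v_j(q)\leqslant-3\rho(x)^3$. Hence $D_q\leqslant-\delta_n^3/q$ on block $n$. If $q\in\cT$, then in the same way $D_q\geqslant\delta_n^3/q$ on block $n$. By \eqref{eq:req1}, $\sum_{n\geqslant2}r_q(y_n)/\delta_n^3<\infty$. Lemma~\ref{le:drift}(c),(d) gives stability on $\cS$ and transience on $\cT$.
\end{proof}

For example, consider an M/M/1 queue with two positive server speeds, one above the load and one below it. One rule makes it stable exactly when $q$ is rational and transient exactly when $q/\sqrt2$ is rational. At all other rates it empties infinitely often but has no stationary law. No switching rule is stable at every rational rate and transient at every irrational one, because the irrationals are not $F_\sigma$.

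Workload corrections, randomisation and the indicators $J_S,J_I$ produce no further regions.

\begin{prop}\label{pr:general}
For every $F$ as in Section~\ref{s:model}, the rates $q$ at which $(W_n)$ has a stationary law form an $F_\sigma$ set.
\end{prop}

\begin{proof}
There are at most eight states $\omega$ with zero workload. Let $\nu_\omega$ be the first $n\geqslant1$ such that $W$ visits $\omega$ during cycle $n$. As in Section~\ref{s:prelim}, the chain regenerates after each such cycle. If $E_\omega\nu_\omega<\infty$ for some $\omega$, the cycle formula gives a stationary law.

Conversely, under a stationary law every cycle reaches zero with the same positive probability. So for some $\omega$ the expected number of cycles visiting $\omega$ grows linearly, which forces $E_\omega\nu_\omega<\infty$. The set in question is thus $\bigcup_\omega\{q:E_\omega\nu_\omega<\infty\}$, and each $E_\omega\nu_\omega$ is lower semicontinuous by (F4).
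\end{proof}

\section{Examples}\label{s:ex}

The rules of Theorem~\ref{th:stab} change from block to block, operate close to zero drift, and use the current input. The examples below address these three features in turn.

\subsection{A periodic rule}

Let the inputs be as in Theorem~\ref{th:stab}, and let $A,B\subset(0,\infty)$ be disjoint compact sets. Then some \emph{periodic} switching rule is stable on $A$ and transient on $B$.

To see this, take $I_1\supset A\cup B$, a response $v_1$ with $v_1\leqslant-3$ on $A$ and $v_1\geqslant3$ on $B$, and the constant profile $\delta\mathbf e_1$ with $\delta=\kappa/C_1$. The frequencies are rational, so $\bar a$ and all $\chi_q$ have a common period $\ell$. In the proof of Lemma~\ref{le:glue}, use cells of length $\ell/N$ on the whole line.

The error of the second step is now an integral over one period against the periodised density. By the same compactness argument it tends to zero as $N\to\infty$, uniformly in $x$ and $q\in I_1$. The third step has no error. For large $N$ and all large $x$ we obtain $qD_q\leqslant-\delta^3$ on $A$ and $qD_q\geqslant\delta^3$ on $B$, and Lemma~\ref{le:drift} applies.

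\subsection{An M/D/1 model}

The effect need not be small. Let jobs of size $1$ arrive at rate $\lambda$, and let the server work at speed $R_i$ in environment $i$, where $R_0>\lambda>R_1>0$. For $0<\beta\leqslant1/2$ take
\[
H_0=\bigcup_{n\geqslant0}[n,n+\beta),\qquad H_1=\bigcup_{n\geqslant0}[n+\beta,n+2\beta).
\]
Without reflection, and with the rule extended periodically, $(V\bmod1,J_E)$ is a Markov process that does not see the arrivals. Its embedded chain satisfies Doeblin's condition, because $R_ie_q\bmod1$ has a density bounded below and an inspection in $H_0$ selects input $0$. Poisson's equation therefore has a bounded solution. This gives a bounded periodic $\chi$ such that $h=x+\chi$ satisfies $\tilde\cP^ah-h=(\lambda-\bar R)/q$, where $\bar R$ is the long-run average speed. By (F2) and Lemma~\ref{le:drift}, the queue is stable if $\lambda<\bar R$ and transient if $\lambda>\bar R$.

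To find $\bar R$, follow the environment as a function of the work done. It jumps from $0$ to $1$ at rate $q/R_0$ inside $H_1$, and from $1$ to $0$ at rate $q/R_1$ inside $H_0$. Put $\gamma_i=q\beta/R_i$. The stationary probabilities of environment $1$ on leaving $H_1$ and on leaving $H_0$ are
\[
z_+=\frac{1-\te{-\gamma_0}}{1-\te{-\gamma_0-\gamma_1}},\qquad z_-=z_+\te{-\gamma_1}.
\]
Integrating the forward equation over one period gives the fraction $\vartheta$ of work done at the slow speed, and with it $\bar R$:
\[
\vartheta=\beta-\frac{R_0-R_1}{q}(z_+-z_-)+(1-2\beta)z_-,\qquad
\frac1{\bar R}=\frac{\vartheta}{R_1}+\frac{1-\vartheta}{R_0}.
\]
For $\beta=1/100$ and $\lambda=700$ we obtain the following values, rounded to one decimal.
\begin{center}
\begin{tabular}{cccl}
$(R_0,R_1)$&$q$&$\bar R$&behaviour\\\hline
$(1000,1)$&$q\to0$&$500.5$&transient\\
$(1000,1)$&$400$&$906.1$&stable\\
$(1000,1)$&$q\to\infty$&$91.0$&transient\\
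$(1100,101)$&$400$&$605.8$&transient
\end{tabular}
\end{center}
The stable queue in the second row becomes transient if it is inspected much less often, if it is inspected much more often, or if both speeds are increased by $100$.

\subsection{A Brownian model without memory}

Let $X_0$ and $X_1$ be Brownian motions with unit variance and drifts $-1$ and $+1$. Then Theorem~\ref{th:stab} also holds within the class of rules with $H_0\cup H_1=[0,\infty)$, which look only at the observed workload. We need only replace Lemmas~\ref{le:dense} and~\ref{le:expand}.

Let the $\Lambda_j$ be disjoint finite sets of square roots of primes. With real $c_k$, take
\[
a^\eta=(\tfrac12+\varphi,\tfrac12-\varphi),\qquad
\varphi(x)=\sum_j\eta_j\sum_{k\in\Lambda_j}(\cos kx+c_k\cos2kx).
\]
Now $\cA^{a^\eta}=\cA_0+\cC$, with $\cA_0f=\cL f+q(\Pi f-f)$ and $\cC f=q\varphi\,\Delta f$. Define $\cG$ as before. Put $\chi^{(0)}=m_i/q$ and $\chi^{(j)}=\cG\cC\chi^{(j-1)}$ for $j=1,2,3$. If $f$ has mean zero and does not depend on $i$, solving the $2\times2$ system gives $\Delta\cG f=Tf$, where
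\[
T\te{\ti kx}=\ti\,t(k)\te{\ti kx},\qquad t(k)=\frac{8}{k(k^2+2q+4)}.
\]
The operator $T$ is antisymmetric. Hence $\cC\chi^{(0)}=2\varphi$ and $\cC\chi^{(1)}=2q\varphi\,T\varphi$ have mean zero, and
\[
\cA^{a^\eta}h_q^\eta=\langle\cC\chi^{(2)}\rangle+\cC\chi^{(3)},\qquad
\langle\cC\chi^{(2)}\rangle=-2q^2\langle\varphi\,(T\varphi)^2\rangle .
\]
Square roots of primes are linearly independent over $\mathbb Q$, so only the relations $k+k=2k$ contribute to this mean. We obtain \eqref{eq:lip} and \eqref{eq:frozen} with
\[
v_j(q)=\sum_{k\in\Lambda_j}\frac{c_kq^2}{2}\,t(k)\bigl(t(k)-2t(2k)\bigr)
=\sum_{k\in\Lambda_j}\frac{96\,c_kq^2}{(k^2+2q+4)^2(4k^2+2q+4)} .
\]

Put $z=k^{-2}$ and $u=2q+4$. Each summand is a multiple of $q^2(1+zu)^{-2}(4+zu)^{-1}$. This function is analytic near $z=0$, where the available values of $z$ accumulate. Its $n$th Taylor coefficient is a non-zero multiple of $q^2u^n$. Density follows as in Lemma~\ref{le:dense}.

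The rest of the proof is unchanged. Since $\bar a_0+\bar a_1=1$, the sets $H_0$ and $H_1$ fill every cell. We do not know whether rules without memory suffice for all pairs of inputs.

\section{Tail behaviour}\label{s:tail}

In this section $X_0(1)$ and $X_1(1)$, and hence $\zeta_q$, have finite moments of all orders. We first record a tail estimate for drifts of Lamperti type \cite{Lam}. The correction term in its Lyapunov function follows \cite{LW}.

\begin{lem}\label{le:lamperti}
Fix a switching rule and a rate $q$. Let $h=x+\chi$ with $\chi$ bounded. Suppose that, as $x\to\infty$,
\[
E_{(x,i)}\bigl(h(Z_1)-h(Z_0)\bigr)^2\to s_i^2>0,\qquad P_{(x,i)}(J_E(S_1)\ne i)\to p_{1-i}/2,
\]
and that $x\,(\cP h-h)(x,i)\to-(\alpha+1)s^2/2$, where $s^2=p_0s_0^2+p_1s_1^2$ and $\alpha>0$. Then the queue is stable and $P(U>x)=x^{-\alpha+o(1)}$.
\end{lem}

\begin{proof}
For $\beta>2$ put $G(y)=(1+y^2)^{\beta/2}$, $\theta_i=2(s_i^2-s^2)$ and
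\[
f=G(h)+\tfrac12\theta_iG''(h).
\]
The expected change of $\theta_{J_E}$ in one step tends to $-\theta_i/2=s^2-s_i^2$. Apply Taylor's formula on the event that the increment of $h$ is at most $x/2$ in absolute value. The complement is negligible, since $\zeta_q$ has all moments. We get
\begin{equation}\label{eq:taylor}
\cP f-f=\tfrac12\beta s^2\bigl(\beta-2-\alpha+o(1)\bigr)x^{\beta-2}.
\end{equation}

Let $\beta<\alpha+2$. Then $f$ is bounded below and $\cP f-f\leqslant C-cx^{\beta-2}$ for some $c>0$. So the averages of $EU_n^{\beta-2}$ are bounded. Hence \eqref{eq:null} fails, the queue is stable, and $EU^{\beta-2}<\infty$. This gives the upper bound.

Let $\beta>\alpha+2$, and let $\pi$ be the stationary law of $Z_n$. By \eqref{eq:taylor} there is $b$ such that $\pi(x\leqslant b)>0$ and $\cP f\geqslant f$ for $x>b$. Take $c=\sup_{x\leqslant b}|f|$ and $u=(f-c)^+$. Then $\cP u\geqslant u$ everywhere, and (F3) gives
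\[
\varepsilon:=\int_{\{x\leqslant b\}}(\cP u-u)\td\pi>0 .
\]
Let $\psi$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put $f_N=f\,\psi(h/N)$ and $u_N=(f_N-c)^+$.

For $x\leqslant N$ and large $N$ we have $u_N=u$. Moreover $\cP u-\cP u_N\to0$ uniformly on this range, because reaching $\{h>2N\}$ requires an increment of order $N$.

For $x>N$, write $f_N=G_N(h)+O(N^{\beta-2})$ with $G_N=G\,\psi(\cdot/N)$. On $[-\|\chi\|,\infty)$ we have $G_N'=O(N^{\beta-1})$ and $G_N''=O(N^{\beta-2})$. Since $\cP h-h=O(1/N)$, Taylor's formula gives $|\cP f_N-f_N|\leqslant CN^{\beta-2}$. By Jensen's inequality, $\cP u_N-u_N\geqslant-CN^{\beta-2}$.

As $u_N$ is bounded,
\[
0=\pi(\cP u_N-u_N)\geqslant\varepsilon-o(1)-CN^{\beta-2}P(U>N).
\]
Letting $\beta\downarrow\alpha+2$ gives the lower bound.
\end{proof}

Recall that a function is of \emph{Baire class one} if it is a pointwise limit of continuous functions.

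\begin{theorem}\label{th:tail}
Let $X_0,X_1$ be as in Theorem~\ref{th:stab}, with finite moments of all orders. For a function $\alpha:(0,\infty)\to(0,\infty)$ the following are equivalent:
\begin{enumerate}
\item there is a switching rule under which, for every $q>0$, the queue is stable and
\[
\lim_{x\to\infty}\frac{\log P(U>x)}{\log x}=-\alpha(q);
\]
\item $\alpha$ is of Baire class one.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the first statement. For an integer $m\geqslant2$, let $L_m$ count the indices $1\leqslant n\leqslant\nu$ with $m<U_n\leqslant m^2$. By (F3) and the cycle formula,
\[
0<E_oL_m=E_o\nu\cdot P(m<U\leqslant m^2)=m^{-\alpha(q)+o(1)} .
\]
On $\{\nu\leqslant n\}$ the variable $L_m$ is determined by the first $n+1$ cycles. Since $\nu<\infty$ a.s.\ at every rate, (F4) shows that the law of $L_m$ is continuous in $q$. By \eqref{eq:access}, $L_m$ has a geometric tail, locally uniformly in $q$. Thus $E_oL_m$ is continuous in $q$, and $\alpha=-\lim_m\log E_oL_m/\log m$ is of Baire class one.

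Conversely, let $\alpha$ be of Baire class one. Let $J_i$ be independent of $X_i(e_q)$, equal to $1-i$ with probability $p_{1-i}/2$ and to $i$ otherwise. Define
\[
s_i^2(q)=E\bigl(X_i(e_q)+2(m_{J_i}-m_i)/q\bigr)^2,\qquad s^2(q)=p_0s_0^2(q)+p_1s_1^2(q).
\]
These functions are positive and continuous. Take $I_n=[1/n,n+1]$. By Lemma~\ref{le:dense} there are responses with disjoint frequency sets such that
\[
v_n(q)\to-q\,(\alpha(q)+1)\,s^2(q)/2\qquad\text{for every }q>0 .
\]
Choose $\rho(x)=\min(\kappa/C_1,x^{-1/3})$ and, for $n\geqslant2$, take $y_n$ so large that $C_{n+1}\leqslant\kappa y_n^{1/12}$. Then \eqref{eq:small} holds. We check that the rule of Lemma~\ref{le:glue} satisfies the assumptions of Lemma~\ref{le:lamperti} at every rate.

By \eqref{eq:slow}, $|\eta'(x)|=O(x^{-4/3})$. With $b=x^{1/12}$, the right-hand side of \eqref{eq:main} is $O(x^{-7/6})$. For large $x$ in block $n$, the quantity $x\sum_j\eta_j(x)^3v_j(q)$ is a convex combination of $v_{n-1}(q)$ and $v_n(q)$. Hence
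\[
xD_q(x,i)\to-(\alpha(q)+1)s^2(q)/2 .
\]

Next, \eqref{eq:lip} gives $\bar a(x)\to a^0$ and $\chi_q(x,i)\to2m_i/q$. The cells of the rule shrink, because $N_l>l$. So $\int a_i(x+y)f(y)\td y\to a_i^0\int f$ for every $f\in L^1$. Together with (F1) and (F2), this shows that under $P_{(x,i)}$ the pair $(U_1-x,J_E(S_1))$ converges in law to $(X_i(e_q),J_i)$. Domination by $\zeta_q$ then gives the two remaining assumptions of Lemma~\ref{le:lamperti}, with the limits $s_i^2(q)$.
\end{proof}

In particular, even for Brownian inputs and without workload corrections, the tail can follow a power law whose index is discontinuous at every rational rate. An example is $\alpha(q)=1+1/n$ for $q=m/n$ in lowest terms, and $\alpha(q)=1$ for irrational $q$. Light-tailed input alone therefore gives no exponential asymptotics of the kind considered in \cite[Sect.~6]{PVZ}. An assumption involving the rule, such as the exponential moment condition imposed there, is necessary.

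\end{document}
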